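\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\prob}[1]{\Pr\left(#1\right)}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{How Often Does a Packet Pair Arrive Back-to-Back?\\
Sharp Asymptotics for Long Paths of Identical Discrete Time Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A packet pair reports the capacity of a path when it reaches the
  receiver back-to-back. We find the asymptotic probability of this
  event on a path of $K$ independent, statistically identical discrete
  time queues with unit length probes and i.i.d.\ cross traffic having
  moments of all orders. At every fixed load $0<\lambda<1$ the
  probability is asymptotic to a constant times $K^{-1/2}$.

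  Our main result concerns heavy traffic. Let $\lambda\to1$ along a
  convergent family of arrival distributions with bounded moments and
  with variance $\sigma^2+O(1-\lambda)$, $\sigma^2>0$, and let
  $K\to\infty$ at any rate. The probability is then asymptotic to a
  constant times $K^{-2/\sigma^2}\Phi(K(1-\lambda)^2/\sigma^2)$, where
  $\Phi$ depends on the traffic only through $\sigma^2$. We show that
  $\Phi$ is monotone, in a direction that reverses at $\sigma^2=4$.
  Thus, to leading order, more load makes back-to-back arrivals rarer
  if $\sigma^2<4$, has no effect if $\sigma^2=4$, and makes them more
  frequent if $\sigma^2>4$.
\end{abstract}

\section{Introduction and Background}

In packet-pair probing \cite{Keshav}, two packets are sent
back-to-back and the capacity of the path is read from their spacing
at the receiver. Cross traffic can widen or narrow this spacing, and
the pairs that give the right answer are often outnumbered by those
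that do not \cite{Dovrolis}. One remedy is to look for a pair that was
not queued anywhere \cite{Kapoor}. On independent loaded links, such
pairs become exponentially rare as the path grows. However, a pair
that is pulled apart at one link can be pushed together at a later
one. It is therefore natural to ask how often a pair leaves a long
path back-to-back, and how this frequency depends on the load.

Dey, Manjunath and Chakraborty \cite{Dey} give a model in which the
question is precise. The links are independent discrete time queues
with i.i.d.\ batch arrivals, and the separations $d_0,d_1,\ldots$ of
the probes after successive queues form a Markov chain. They compute
the distribution of $d_K$ by a numerical recursion and, taking
$d_0=1$, use it to estimate the loads in networks of up to four
queues. Its behaviour for large $K$ is not considered there.

Sample path formulas for multihop dispersion, and results on its mean,
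are obtained in \cite{Liu06,Liu08}. Closer to our problem are studies
of jitter over many hops. In \cite{Matragi}, a tagged stream crosses a
series of discrete time queues. The stream is approximated by a
renewal process at each queue, and light and heavy traffic limits are
used to study long paths. In \cite{Venkatachalam}, the spacings of a
flow after many hops are modelled at asymptotically high utilization.
The usual heavy traffic simplification is to let the servers be always
busy. For a single pair this turns $d_k$ into a critical branching
process with immigration. A theorem of Pakes \cite{Pakes} then gives
$\prob{d_K=1}\sim U_1K^{-\theta}$, where $\theta=2/\sigma^2$,
$\sigma^2$ is the variance of the arrivals in a slot, and $U_1>0$ is a
constant. This does not settle the question for stable queues, because
the limits of high load and long path do not commute in general. Test
function methods for a fixed Markov chain of this critical kind are
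developed in \cite{Denisov}. We use methods in the same spirit, but we
need estimates that are uniform over a family of chains.

We consider the model of \cite{Dey} with identical queues of load
$\lambda$ and arrivals having moments of all orders. For fixed
$\lambda\in(0,1)$ we first show that
$\prob{d_K=1}\sim\nu(1)K^{-1/2}$, and we characterize the constant
$\nu(1)$. We then obtain our main result. Under the heavy traffic
assumption (H) of Section~\ref{sec:notation},
\begin{equation}
  \label{eq:headline}
  \prob{d_K=1}\ \sim\ U_1\,K^{-\theta}\,
  \Phi\!\left(K(1-\lambda)^2/\sigma^2\right)
\end{equation}
as $K\to\infty$ and $\lambda\to1$, \emph{with no relation assumed
between the two}. The function $\Phi$ is determined by an explicit
diffusion, which is the scaling limit of the separation. It satisfies
$\Phi(0+)=1$ and
$\Phi(t)\sim\Gamma(\theta)\pi^{-1/2}(\sigma^2t)^{\theta-1/2}$ for
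large $t$. Finally, we show that $\Phi$ is nondecreasing for
$\sigma^2<4$, identically one for $\sigma^2=4$, and nonincreasing for
$\sigma^2>4$.

In particular, $\nu(1)$ is of order $(1-\lambda)^{4/\sigma^2-1}$. It
vanishes like $(1-\lambda)^3$ for Poisson traffic. It diverges if the
cross traffic consists of Poisson arrivals of packets five or more
times as long as the probes.

Section~\ref{sec:notation} fixes the model, and
Section~\ref{sec:one} estimates the change in the separation at one
queue. Section~\ref{sec:long} treats paths that are long compared with
the relaxation time of a queue and gives the fixed load result.
Eqn.~\ref{eq:headline} is proved in Section~\ref{sec:heavy}, and the
threshold in Section~\ref{sec:load}. Each of these three sections
derives its theorem and then states it. Examples are given in
Section~\ref{sec:examples}, and Section~\ref{sec:discussion} discusses
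the results and their scope.

\section{Notation and Preliminaries}
\label{sec:notation}

Each queue is FCFS, has an infinite buffer and serves one packet per
slot. At the start of slot $n$ it receives $A_n$ cross traffic
packets. The $A_n$ are i.i.d., with $p_k:=\prob{A_0=k}$, generating
function $\cP$ and mean $\lambda=1-\epsilon\in(0,1)$. Write
$A_{1,m}:=A_1+\cdots+A_m$. Let $Q_n$ be the stationary queue length
just after the arrivals of slot $n$, \emph{in the absence of probes},
so that $Q_{n+1}=(Q_n-1)^++A_{n+1}$. The distribution
$\pi_q:=\prob{Q_0=q}$ has $\pi_0=\epsilon$ and the standard generating
function
\begin{equation}
  \label{eq:pk}
  \cQ(z)=\frac{\epsilon(1-z)\cP(z)}{\cP(z)-z}.
\end{equation}

Two probes of unit length cross $K$ independent copies of this queue,
with fixed delays between the queues. As in \cite{Dey}, a probe is
placed behind the cross traffic of its own slot. The probes enter the
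path with separation $d_0=1$ and leave queue $k$ with separation
$d_k$. We work in one of the following two settings.
\begin{enumerate}
\item[(F)] \emph{Fixed load.} The distribution of $A_0$ is fixed and
  all its moments are finite. Here we put $N:=\epsilon^{-2}$.
\item[(H)] \emph{Heavy traffic.} We have a family of arrival
  distributions with $\epsilon\to0$. Every moment of $A_0$ is bounded
  over the family, $A_0$ converges in distribution to a variable $A^*$
  of variance $\sigma^2>0$, and $\Var A_0=\sigma^2+O(\epsilon)$. Here
  we put $N:=\sigma^2/\epsilon^2$ and $\theta:=2/\sigma^2$, and
  $\epsilon$ is always taken sufficiently small.
\end{enumerate}
Positive constants $c,C$, and those implied by $O(\cdot)$, may depend
on the distribution in (F) or the family in (H), and on fixed
exponents and test functions. They do not depend on the separation, on
the number of queues or, in (H), on $\epsilon$. We write $\|\cdot\|_r$
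for the $L^r$ norm, $\Rightarrow$ for convergence in distribution, $Z$
for a standard normal variable, and $w(x):=(1+x)^{-2}$.

We need one fact about the stationary reflected Brownian motion $R$
with drift $-1$ and unit variance, whose marginal is exponential with
mean $1/2$. Let $v(x):=\E(R_x-R_0)^2$. The formulas of Abate and Whitt
\cite{AW87,AW88} for the equilibrium time to emptiness and for the
correlation function of $R$ can be written as
\begin{equation}
  \label{eq:v}
  v'(x)\ =\ \prob{R_u>0\mbox{ for all }u\le x}
  \ =\ 2\,\E\left[\left((Z-\sqrt x)^+\right)^2\right].
\end{equation}
Thus $v$ is increasing and concave, is smooth on $(0,\infty)$, and has
$v(0)=0$, $v'(0)=1$ and $v(\infty)=1/2$.

\section{Change in the Separation at a Single Queue}
\label{sec:one}

Let the probes arrive in slots $0$ and $m$, and let $D(m)$ be their
output separation. Put $S_n:=A_{1,n}-n$ and $S_0:=0$, and let $I_m$ be
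the number of $n\in[0,m-1]$ with $Q_n=0$. Induction on $m$ gives
\begin{equation}
  \label{eq:reflect}
  Q_m=Q_0+S_m+I_m,\qquad I_m=(G_m-Q_0)^+,\qquad
  G_m:=1+\max_{0\le n<m}(-S_n).
\end{equation}
The first probe adds one packet to the queue until the first slot that
would otherwise have been idle. The probes therefore depart in slots
$Q_0$ and $m+Q_m+\mathbf 1\{I_m=0\}$, and
\begin{equation}
  \label{eq:D}
  D(m)=A_{1,m}+\max(I_m,1),\qquad
  \xi_m:=D(m)-m=Q_m-Q_0+\mathbf 1\{I_m=0\}.
\end{equation}
This is the dispersion equation of \cite{Dey}, written in terms of the
unprobed queue. By stationarity,
\[
  b(m):=\E\xi_m=\prob{I_m=0}.
\]
The chain $d_k$ has transition operator $Tf(m):=\E f(D(m))$. Since
$D(m)$ is nondecreasing in $m$ and the chain starts in its least
state, \emph{$d_K$ is stochastically nondecreasing in $K$}.

\subsection{Bounds Valid in Both Settings}

Let $W_m:=\max_{n\le m}|S_n+\epsilon n|$. The inequalities of Doob and
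of Marcinkiewicz and Zygmund give $\|W_m\|_r\le C\sqrt m$ for each
$r$. The variable $Q_0$ is distributed as $1+\sup_{n\ge1}S_n$. With
$n_i:=2^i\lceil N\rceil$,
\[
  \sup_nS_n\ \le\ W_{n_0}+\sum_{i\ge0}(W_{n_{i+1}}-\epsilon n_i)^+
  \ \le\ W_{n_0}+\sum_{i\ge0}\frac{W_{n_{i+1}}^3}{(\epsilon n_i)^2},
\]
and the $i$-th term of the last sum has norm at most
$C2^{-i/2}\sqrt N$. For $m\le N$, both $|S_m|$ and $G_m$ are at most
$1+\epsilon m+W_m$, which has norm at most $C\sqrt m$. Hence, for
every $r\ge1$,
\begin{equation}
  \label{eq:moments}
  \|Q_0\|_r\le C\sqrt N,\qquad
  \|\xi_m\|_r\le C\sqrt{m\wedge N},\qquad
  \prob{\xi_m<-m/2}\le Cm^{-r},
\end{equation}
where the third bound follows from the second by Markov's inequality.

If $I_m=0$ then $Q_0+W_m\ge\epsilon m$, so Markov's inequality also
gives $b(m)\le C(N/m)^r$ for $m\ge N$. Now drive a second queue $Q'$
by the same $A_1,A_2,\ldots$ from an independent copy of $Q_0$. Then
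$Q'_m$ is independent of $Q_0$, and $Q_m'=Q_m$ if both queues have
emptied before slot $m$. By H\"older's inequality,
\[
  |\mathsf{Cov}(Q_0,Q_m)|=|\E\,Q_0(Q_m-Q_m')|\le CN\sqrt{b(m)}.
\]
The indicator in Eqn.~\ref{eq:D} changes the second moment by at most
$C\sqrt{Nb(m)}$. Thus, for every $r$,
\begin{equation}
  \label{eq:far}
  b(m)\le C(1+m/N)^{-r},\qquad
  |\E\xi_m^2-2\Var Q_0|\le CN\,w(m/N).
\end{equation}

We will often use the following expansion. Let $\phi\in C^3[0,\infty)$
satisfy $|\phi'''(y)|\le C(1+y)^{-r}$ for some $r\ge0$. For $a\ge1$
and $y=m/a$,
\begin{equation}
  \label{eq:taylor}
  \E\phi\!\left(\frac{D(m)}a\right)=\phi(y)+\frac{b(m)}a\phi'(y)
  +\frac{\E\xi_m^2}{2a^2}\phi''(y)
  +O\!\left(\frac{(m\wedge N)^{3/2}}{a^3(1+y)^r}\right).
\end{equation}
Indeed, on $\{\xi_m\ge-m/2\}$ the Taylor remainder is at most
$C|\xi_m/a|^3(1+y)^{-r}$. On the complement it is at most
$C|\xi_m/a|^3$, and we apply the Cauchy--Schwarz inequality,
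Eqn.~\ref{eq:moments} and $1+y\le2m$.

\subsection{Drift and Variance in Heavy Traffic}

Assume (H). We first show that $\pi_q\le\epsilon/p_0$ for all $q$.
Balancing the crossings between levels $q$ and $q+1$ gives
$\pi_0+\pi_1=\epsilon/p_0$ and, for $q\ge1$,
\[
  p_0\pi_{q+1}=(\pi_0+\pi_1)\prob{A_0>q}
  +\sum_{i=2}^q\pi_i\prob{A_0>q+1-i}.
\]
As $\sum_{k\ge1}\prob{A_0>k}=p_0-\epsilon$, the claim follows by
induction. Also $p_0\to\prob{A^*=0}$, which is positive because $A^*$
has mean one and is not constant.

Since $Q_0$ is independent of the walk $S$, the conditional
probability of $\{I_m>0\}$ given $S$ is at most $C\epsilon G_m$. For
$m\le N$ this gives $1-b(m)\le C\epsilon\sqrt m$ and
\[
  |\E(Q_m-Q_0)^2-\E S_m^2|\ \le\
  C\epsilon\,\E\left[(2|S_m|+G_m)G_m^2\right]\ \le\ C\epsilon m^{3/2}.
\]
In the same range, $\E S_m^2=\sigma^2m+O(\epsilon m^{3/2})$, and the
indicator in Eqn.~\ref{eq:D} contributes $O(\sqrt m)$. Therefore
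\begin{equation}
  \label{eq:near}
  b(m)=1+O\left(\sqrt{m/N}\right),\qquad
  \E\xi_m^2=\sigma^2m+O\left(\sqrt m+m\sqrt{m/N}\right).
\end{equation}
For $m>N$ these hold trivially by Eqn.~\ref{eq:moments}.

Expanding Eqn.~\ref{eq:pk} at $z=1$ gives the usual heavy traffic
limit $\epsilon Q_0/\sigma^2\Rightarrow R_0$. By
Eqn.~\ref{eq:moments}, it follows that $\Var Q_0\sim\sigma^2N/4$. We
claim that
\begin{equation}
  \label{eq:uniform}
  \sup_m|b(m)-v'(m/N)|\to0,\qquad
  \sup_m|N^{-1}\E\xi_m^2-\sigma^2v(m/N)|\to0.
\end{equation}
It is enough to consider sequences with $m/N\to x\in[0,\infty]$.
Eqn.~\ref{eq:near} covers $x=0$ and Eqn.~\ref{eq:far} covers
$x=\infty$. Let $0<x<\infty$. By Donsker's theorem,
$\epsilon S_{\lfloor Nu\rfloor}/\sigma^2$ converges to a Brownian
motion with drift $-1$ and unit variance, independent of $R_0$.
Eqn.~\ref{eq:reflect} then gives
$\epsilon\xi_m/\sigma^2\Rightarrow R_x-R_0$. As $R_0$ has a density,
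it also gives $\prob{I_m=0}\to v'(x)$. The second moments converge by
Eqn.~\ref{eq:moments}, and the claim is proved.

\section{Paths Much Longer than the Relaxation Time}
\label{sec:long}

Throughout this section $K/N\to\infty$ and $L:=\sqrt{KN}$. We first
bound the number of queues at which the probes are close and deduce a
limit law for $d_K$. These two steps hold in both settings. We then
find the point probabilities under (F).

\subsection{Visits to Small Separations}

For $x=m/N$, define
$\cL_\epsilon\phi(x):=N\left(\E\phi(D(m)/N)-\phi(x)\right)$. Define a
measure $\mu_K$ on $[0,\infty)$ by
$\mu_K(\psi):=L^{-1}\sum_{k=0}^{K-1}\E\psi(d_k/N)$. Summing over the
queues gives
\begin{equation}
  \label{eq:telescope}
  \mu_K(\cL_\epsilon\phi)=\frac NL\left(\E\phi(d_K/N)-\phi(1/N)\right).
\end{equation}
Under (H), put $\cL\phi:=v'\phi'+\theta^{-1}v\phi''$. If
$|\phi''|+|\phi'''|\le Cw$, then $\phi'$ is bounded, and
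Eqns.~\ref{eq:taylor} and \ref{eq:uniform}, together with
Eqn.~\ref{eq:far} for $r=3$, show that
\begin{equation}
  \label{eq:generator}
  \sup_x|\cL_\epsilon\phi(x)-\cL\phi(x)|/w(x)\to0.
\end{equation}

Take $\phi_0(x):=2x-\log(1+x)$. We check that
$\cL_\epsilon\phi_0\ge cw$ in each setting.
\begin{enumerate}
\item Under (H), $\cL\phi_0\ge v'+vw/\theta\ge cw$, and
  Eqn.~\ref{eq:generator} applies.
\item Under (F), $\phi_0(x+h)-\phi_0(x)-h\phi_0'(x)\ge cw(x)$ whenever
  $|h|\ge1/N$, and $b(m)\phi_0'(x)\ge0$. Moreover, $\xi_m$ is the sum
  of $A_m$ and a variable independent of $A_m$, so that
  $\prob{\xi_m\ne0}\ge1-\max_kp_k>0$.
\end{enumerate}
Next, $\E D(m)^2-m^2=2mb(m)+\E\xi_m^2\le CN$, and hence
$\E d_K^2\le CL^2$. Using $\phi_0$ in Eqn.~\ref{eq:telescope} now
gives
\begin{equation}
  \label{eq:occupation}
  \mu_K(w)\le C.
\end{equation}

\subsection{The Typical Separation}

Fix a real $\omega$ and let $f(m):=\cos(\omega m/L)$. By
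Eqns.~\ref{eq:far} and \ref{eq:taylor}, and $|\sin u|\le|u|$,
\[
  Tf(m)=\left(1-\frac{\omega^2\Var Q_0}{KN}\right)f(m)
  +O\left(K^{-1}w(m/N)+K^{-3/2}\right).
\]
Iterate this $K$ times. By Eqn.~\ref{eq:occupation} the accumulated
error is $O(L/K+K^{-1/2})$, which tends to zero. So
$\E\cos(\omega d_K/L)=\exp(-\omega^2\Var Q_0/N)+o(1)$. The left side
is the characteristic function of $d_K/L$ multiplied by an independent
random sign. Since $\Var Q_0/N$ has a positive limit and $d_K/L$ is
bounded in mean square,
\begin{equation}
  \label{eq:clt}
  \frac{d_K}{\sqrt{2K\Var Q_0}}\Rightarrow|Z|,\qquad
  \E d_K\sim2\sqrt{K\Var Q_0/\pi}.
\end{equation}

\subsection{Point Probabilities at a Fixed Load}
\label{sec:fixed}

Assume (F). From $m\ge2$ the chain moves to $m-1$ on the event
$\{Q_0=1,A_{1,m}=0\}$. From every $m$ it can move up, because $\xi_m$
is not constant and has nonnegative mean. The chain is therefore
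irreducible.

Let $\nu_K(s):=(2\sqrt K)^{-1}\sum_{k<K}\prob{d_k=s}$. By
Eqn.~\ref{eq:occupation}, $\sum_ss^{-2}\nu_K(s)\le C$, so every
subsequence has a further subsequence with a pointwise limit $\nu$. We
have
\[
  \sum_m\nu_K(m)\prob{D(m)=s}=\nu_K(s)+O(K^{-1/2}),\qquad
  \sum_m\nu_K(m)b(m)=\frac{\E d_K-1}{2\sqrt K}.
\]
For fixed $s$, both $\prob{D(m)=s}$ and $b(m)$ are $o(m^{-2})$, so we
may pass to the limit. Thus $\nu$ is an invariant measure and
\begin{equation}
  \label{eq:normalization}
  \sum_m\nu(m)b(m)=\sqrt{\Var Q_0/\pi}.
\end{equation}
As $\nu\ne0$, some state has infinitely many expected visits, and the
chain is recurrent. Its invariant measure is then positive and unique
up to a factor. Hence the whole sequence $\nu_K$ converges to $\nu$.

Finally, $\prob{d_k\le s}$ is nonincreasing in $k$. Its value at $K$
lies between its averages over $[K,(1+\gamma)K]$ and
$[(1-\gamma)K,K]$. Letting $K\to\infty$ and then $\gamma\to0$ gives
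$\sqrt K\prob{d_K\le s}\to\nu(1)+\cdots+\nu(s)$. We have proved the
following.

\begin{theorem}
  \label{thm:fixed}
  Under (F), Eqn.~\ref{eq:clt} holds as $K\to\infty$, and
  $\prob{d_K=s}\sim\nu(s)K^{-1/2}$ for every fixed $s\ge1$. Here $\nu$
  is the unique invariant measure of the separation chain that
  satisfies Eqn.~\ref{eq:normalization}.
\end{theorem}

\section{Long Paths in Heavy Traffic}
\label{sec:heavy}

In this section and the next we assume (H). Separations of order $N$
are described by a diffusion. The event $\{d_K=1\}$ is invisible on
that scale, and the main work is to connect the two scales without
losing a constant factor.

\subsection{Separations of Order $N$}
\label{sec:diffusion}

With $B$ a standard Brownian motion, consider
\begin{equation}
  \label{eq:sde}
  dX_t=v'(X_t)\,dt+\sigma\sqrt{v(X_t)}\,dB_t,\qquad X_0=0,
\end{equation}
whose generator is $\cL$. For negative arguments, give the
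coefficients their values at zero. They are bounded and continuous, so
a weak solution exists.

We record the standard comparison argument. Suppose that $\tilde X$
solves the same equation, with the same $B$, but with an additional
nonpositive drift. Since $(\sqrt{v(x)}-\sqrt{v(x')})^2\le|x-x'|$, the
process $\tilde X-X$ has no local time at zero
\cite[Section~IX.3]{RevuzYor}. As $v'$ is nonincreasing, Tanaka's
formula gives $\E(\tilde X_t-X_t)^+\le0$, that is, $\tilde X\le X$. A
nonnegative additional drift gives $\tilde X\ge X$. In particular,
Eqn.~\ref{eq:sde} has pathwise uniqueness, and hence a strong solution
that is unique in law.

Eqn.~\ref{eq:uniform} says that the drift and the second moment of
$d_k/N$, per time step $1/N$, converge uniformly to those of
Eqn.~\ref{eq:sde}. Also $\sup_mN\,\E|\xi_m/N|^4\to0$. With uniqueness
in law, these are the hypotheses of the diffusion approximation
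theorem for Markov chains \cite[Section~7.4]{EthierKurtz}. Thus $X$ is
nonnegative and, as processes,
\begin{equation}
  \label{eq:fclt}
  d_{\lfloor Nt\rfloor}/N\Rightarrow X_t.
\end{equation}

This limit does not cover $K/N\to\infty$, so we treat that case
directly. By Eqn.~\ref{eq:occupation}, the measures $\mu_K$ have vague
subsequential limits $\mu$ on $[0,\infty)$, and along such a
subsequence $\mu_K(\psi)\to\mu(\psi)$ for every continuous $\psi$ that
is $o(w)$ at infinity. Let $\chi$ be smooth on $[0,\infty)$ and
eventually constant, and take $\phi'=\chi$ in
Eqn.~\ref{eq:telescope}. By Eqns.~\ref{eq:generator} and \ref{eq:clt},
\begin{equation}
  \label{eq:weak}
  \int\left(v'\chi+\theta^{-1}v\chi'\right)d\mu
  =\chi(\infty)\sqrt{2/(\pi\theta)}.
\end{equation}
On $(0,\infty)$ the integrand is
$\theta^{-1}v^{1-\theta}(v^\theta\chi)'$. Functions $\chi$ with
compact support in $(0,\infty)$ therefore show that $\mu$ has density
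$av^{\theta-1}$ there, for some constant $a$. For general $\chi$, the
left side of Eqn.~\ref{eq:weak} is then
$\mu(\{0\})\chi(0)+a\theta^{-1}2^{-\theta}\chi(\infty)$. So
$\mu(\{0\})=0$ and $a=2^\theta\sqrt{2\theta/\pi}$.

The limit is thus the same along every sequence with $K/N\to\infty$,
and we can repeat the averaging argument at the end of
Section~\ref{sec:fixed}. For positive, continuous and nonincreasing
$\psi=o(w)$ we get
\begin{equation}
  \label{eq:late}
  \sqrt{K/N}\ \E\psi(d_K/N)\ \to\
  2^{\theta-1}\sqrt{2\theta/\pi}\int_0^\infty\psi\,v^{\theta-1}\,dx
  \qquad\mbox{if }K/N\to\infty.
\end{equation}

\subsection{The Last Queues of the Path}

Fix $z\in[0,1)$, with the convention $0^0=1$. We will compare
$\E z^{d_K-1}$ with a Laplace transform of the separation $j$ queues
before the end. Define
\[
  F_j(m):=j^{-\theta}e^{-\theta m/j},\qquad
  H_j(m):=j^{-\theta}(1+m/j)^{-\theta-3},
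\]
and, for $1\le j\le J:=K\wedge\lfloor N\rfloor$,
\[
  f_j:=\E F_j(d_{K-j}),\qquad g_j:=\E H_j(d_{K-j}).
\]
Note that $f_j\le Cg_j$. We will see that $f_j$ is nearly constant in
$j$, with errors controlled by $g_j$, and that $g_j$ is in turn
controlled by $f_j$.

Both $F_j$ and $H_j$ have the form $\phi_j(m)=j^{-\theta}\phi(y)$ with
$y=m/j$. Eqn.~\ref{eq:taylor}, with $a=j$ and $r=\theta+6$, and a
Taylor expansion in $j$ give
\begin{equation}
  \label{eq:step}
  T\phi_j-\phi_{j+1}=j^{-\theta-1}\left[\theta\phi+(y+b(m))\phi'
  +\frac{\E\xi_m^2}{2j}\phi''\right]+O(j^{-3/2}H_j).
\end{equation}
Put $\eta_j:=j^{-1/2}+\sqrt{j/N}$, and note that
$H_{j+1}/H_j=1+O(1/j)$ uniformly in $m$. We take the two functions in
turn.
\begin{enumerate}
\item Let $\phi(y)=e^{-\theta y}$. By Eqn.~\ref{eq:near}, $b(m)$ and
  $\E\xi_m^2/(2j)$ differ from $1$ and $y/\theta$, respectively, by
  $O(\eta_j(1+y)^{3/2})$. With the values $1$ and $y/\theta$ the
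  bracket in Eqn.~\ref{eq:step} vanishes. Hence
  $|TF_j-F_{j+1}|\le C\eta_jH_{j+1}/j$.
\item Let $\phi(y)=(1+y)^{-\theta-3}$. As $b(m)\ge0$ and
  $\E\xi_m^2\le Cm$, the bracket is at most $(-3+C/(1+y))\phi$. So
  there are constants $j_*,y_*$ such that
  $TH_j-H_{j+1}\le-H_{j+1}/j$ for $j\ge j_*$ and $y\ge y_*$. For
  $y\le y_*$, both $H_j$ and $H_{j+1}$ are at most $CF_{j+1}$. Hence
  $TH_j\le(1-1/j)H_{j+1}+C_0F_{j+1}/j$ for all $m$ and all $j\ge j_*$,
  with a constant $C_0$.
\end{enumerate}
Evaluate these inequalities at $d_{K-j-1}$ and take expectations. For
$j_*\le j<J$,
\begin{equation}
  \label{eq:recursion}
  |f_j-f_{j+1}|\le\frac{C\eta_j}j\,g_{j+1},\qquad
  g_j\le\left(1-\frac1j\right)g_{j+1}+\frac{C_0}jf_{j+1}.
\end{equation}
It follows that $M_j:=\max(g_j,C_0f_j)$ satisfies
$M_j\le(1+C\eta_j/j)M_{j+1}$. The sum $\sum_{j\le N}\eta_j/j$ is
bounded uniformly in $N$. So $M_j\le CM_J\le Cg_J$, and summing the
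first part of Eqn.~\ref{eq:recursion} gives
\begin{equation}
  \label{eq:scales}
  g_i\le Cg_J,\qquad
  |f_i-f_j|\le C\left(i^{-1/2}+\sqrt{j/N}\right)g_J
  \qquad(j_*\le i\le j\le J).
\end{equation}

A bounded number $i$ of queues remains, and for these we use the
branching process calculation of \cite{Pakes}. Let
$h_i(m):=\E[z^{d_i-1}\mid d_0=m]$. Put $z_0:=z$ and
$z_{i+1}:=\E z_i^{A^*}$, so that $0<z_i<1$ for $i\ge1$ and
$z_i\uparrow1$. For fixed $m$ we have $\prob{I_m>0}\to0$, so $D(m)$
converges in distribution to one plus a sum of $m$ independent copies
of $A^*$. By induction on $i$, as $\epsilon\to0$,
\[
  h_i(m)\ \to\ h_i^*(m):=z_1\cdots z_{i-1}z_i^m .
\]
Eqn.~\ref{eq:moments} gives $\E D(m)^{-r}\le Cm^{-r}$, and hence
$h_i(m)\le C_im^{-\theta-4}$ uniformly in $\epsilon$. Therefore
$\sup_m|h_i-h_i^*|/H_i\to0$ for each fixed $i$.

Expanding the generating function of $A^*$ at one gives
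\[
  \frac1{1-z_{i+1}}=\frac1{1-z_i}+\frac1\theta+O(1-z_i).
\]
Thus $1/(1-z_i)=i/\theta+O(\log i)$, and
$-\log z_i=\theta/i+O(i^{-2}\log i)$. The limit
\begin{equation}
  \label{eq:U}
  U(z):=\lim_{i\to\infty}i^\theta z_1z_2\cdots z_i
\end{equation}
therefore exists and is positive, and
$i^\theta h_i^*(m)=(U(z)+o(1))e^{-(\theta+o(1))m/i}$, with both $o(1)$
terms independent of $m$. Consequently
$\gamma_i:=\sup_m|h_i^*-U(z)F_i|/H_i$ tends to zero as $i\to\infty$.

Since $\E z^{d_K-1}=\E h_i(d_{K-i})$, we have
$|\E z^{d_K-1}-U(z)f_i|\le(\gamma_i+o(1))g_i$ for fixed $i$. Combine
this with Eqn.~\ref{eq:scales} and take $i$ arbitrarily large. We
obtain, whenever $\epsilon\to0$ and $j\to\infty$ with $j\le J$,
\begin{equation}
  \label{eq:key}
  \left|\frac{\E z^{d_K-1}}{U(z)}-f_j\right|\ \le\
  \left(o(1)+C\sqrt{j/N}\right)g_J.
\end{equation}

\subsection{The Probability of a Small Output Separation}

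Let $\epsilon\to0$ and $K\to\infty$, and write
$u_K:=\E z^{d_K-1}/U(z)$. We apply Eqn.~\ref{eq:key} according to the
limit of $K/N$.
\begin{enumerate}
\item Let $K/N\to0$, and take $j=J=K$. Then
  $f_K=F_K(1)\sim K^{-\theta}$ and $g_K\le K^{-\theta}$. So
  $u_K\sim K^{-\theta}$.

\item Let $K/N\to t\in(0,\infty)$, and take
  $j=\lfloor\delta N\rfloor$ with $0<\delta<t\wedge1$. By
  Eqn.~\ref{eq:fclt},
  \[
    N^\theta f_j\ \to\ \varphi_\delta(t):=
    \delta^{-\theta}\,\E e^{-\theta X_{t-\delta}/\delta}.
  \]
  As $g_J\le J^{-\theta}$, every limit point of $N^\theta u_K$ is
  within $C\sqrt\delta\,(t\wedge1)^{-\theta}$ of $\varphi_\delta(t)$.
  Hence $\varphi_\delta$ converges as $\delta\to0$, locally uniformly
  on $(0,\infty)$, to a continuous function $\varphi$, and
  $N^\theta u_K\to\varphi(t)$. Define $\Phi(t):=t^\theta\varphi(t)$.
  Then $K^\theta u_K\to\Phi(t)$.

\item Let $K/N\to\infty$, and take $j=\lfloor\delta N\rfloor$ with
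  $0<\delta<1$. Eqn.~\ref{eq:late} gives
  $g_J\le CN^{-\theta}\sqrt{N/K}$ and
  \[
    N^\theta\sqrt{K/N}\,f_j\ \to\ 2^{\theta-1}\sqrt{2\theta/\pi}\
    \delta^{-\theta}\int_0^\infty
    e^{-\theta x/\delta}v(x)^{\theta-1}dx.
  \]
  (The rounding in $j$ is handled by monotonicity in $\delta$ of
  $e^{-\theta x/\delta}$.) Since $v(x)\sim x$ at zero, the right side
  tends to $\Gamma(\theta)\pi^{-1/2}(2/\theta)^{\theta-1/2}$ as
  $\delta\to0$. So
  $K^\theta u_K\sim\Gamma(\theta)\pi^{-1/2}(\sigma^2K/N)^{\theta-1/2}$.
\end{enumerate}

These three answers fit together. Let $t_n\to0$ or $t_n\to\infty$. By
case~2, we can choose $\epsilon_n\to0$ so small that, with
$K=\lfloor t_nN\rfloor\ge n$, the quantity $K^\theta u_K$ is within
$n^{-1}\min(1,t_n^{\theta-1/2})$ of $\Phi(t_n)$. Applying case~1 or
case~3 to this sequence gives
\begin{equation}
  \label{eq:ends}
  \Phi(0+)=1,\qquad
  \Phi(t)\sim\frac{\Gamma(\theta)}{\sqrt\pi}(\sigma^2t)^{\theta-1/2}
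  \quad(t\to\infty).
\end{equation}
Now $\varphi$ is nonincreasing, because $u_K$ is, and it is positive
for large $t$. So $\Phi$ is positive everywhere. Every sequence has a
subsequence that falls in one of the three cases. We conclude that
\begin{equation}
  \label{eq:all}
  u_K\sim K^{-\theta}\Phi(K/N),\qquad
  g_J=O\left(K^{-\theta}\Phi(K/N)\right)
\end{equation}
along every sequence with $\epsilon\to0$ and $K\to\infty$.

We draw three consequences. First, the power series
$K^\theta\E z^{d_K-1}/\Phi(K/N)$ have nonnegative coefficients and
converge to $U(z)$ on $[0,1)$. By Vitali's theorem,
$U(z)=\sum_{s\ge1}U_sz^{s-1}$ and the coefficients converge.

Second, let $j\to\infty$ with $j=o(K\wedge N)$, and apply
Eqns.~\ref{eq:key} and \ref{eq:all} to a path of $K+j$ queues. By
continuity and Eqn.~\ref{eq:ends}, $\Phi((K+j)/N)\sim\Phi(K/N)$. So
$\E e^{-\theta d_K/j}\sim(j/K)^\theta\Phi(K/N)$. If $s\to\infty$ with
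$s=o(K\wedge N)$, and $\omega>0$ is fixed, the two integers $j$
adjacent to $\theta s/\omega$ give
\[
  \E e^{-\omega d_K/s}\sim\omega^{-\theta}(\theta s/K)^\theta\Phi(K/N).
\]
The continuity theorem for Laplace transforms of measures
\cite[Section~XIII.1]{Feller} turns this into Eqn.~\ref{eq:middle}
below.

Third, $\delta^{-\theta}\E e^{-\theta X_t/\delta}
=\varphi_\delta(t+\delta)\to\varphi(t)$ as $\delta\to0$. Karamata's
Tauberian theorem \cite[Section~XIII.5]{Feller} turns this into
Eqn.~\ref{eq:Phi} below. Together, these results give our main
theorem.

\begin{theorem}
  \label{thm:main}
  Assume (H), and let $\theta=2/\sigma^2$ and
  $N=\sigma^2/(1-\lambda)^2$.
  \begin{enumerate}
  \item[(a)] The process $d_{\lfloor Nt\rfloor}/N$ converges in
    distribution to the solution $X$ of Eqn.~\ref{eq:sde}. For $t>0$,
    \begin{equation}
      \label{eq:Phi}
      \prob{X_t\le x}\sim
      \frac{(\theta x/t)^\theta}{\Gamma(\theta+1)}\,\Phi(t)
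      \qquad(x\downarrow0),
    \end{equation}
    where $\Phi$ is positive and continuous, is determined by
    $\sigma^2$, and satisfies Eqn.~\ref{eq:ends}.
  \item[(b)] Let $\lambda\to1$ and $K\to\infty$ in any manner. For
    every fixed $s\ge1$,
    \[
      \prob{d_K=s}=(U_s+o(1))\,K^{-\theta}\,\Phi(K/N),
    \]
    where $\sum_sU_sz^{s-1}$ is the function in Eqn.~\ref{eq:U}, and
    $U_1>0$.
  \item[(c)] In the same limit, if $s\to\infty$ and $s=o(K\wedge N)$,
    then
    \begin{equation}
      \label{eq:middle}
      \prob{d_K\le s}\sim
      \frac{(\theta s/K)^\theta}{\Gamma(\theta+1)}\,\Phi(K/N).
    \end{equation}
  \end{enumerate}
\end{theorem}

\section{Dependence on the Load}
\label{sec:load}

The load enters the asymptotics of Theorem~\ref{thm:main} only through
the argument of $\Phi$, which decreases as the load grows. We show
that $\Phi$ is monotone by comparing $X$ with a rescaled copy of
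itself. Define
\[
  \rho(x):=\left(\frac12\int_0^x\frac{du}{\sqrt{v(u)}}\right)^2,
  \qquad\kappa:=\rho'v'.
\]
Then $\rho$ is an increasing $C^1$ bijection of $[0,\infty)$, with
$\rho'(0)=\kappa(0)=1$. Differentiation gives
\begin{equation}
  \label{eq:rho}
  \rho'=\sqrt{\rho/v},\qquad v\rho''=\frac{1-\kappa}2,\qquad
  \cL\rho=\frac{\sigma^2}4+\left(1-\frac{\sigma^2}4\right)\kappa.
\end{equation}

We first show that $\kappa$ is nonincreasing. By Eqn.~\ref{eq:v},
$v'(x)=\beta(\sqrt x)$ with $\beta(r):=2\E[((Z-r)^+)^2]$. The function
$\beta$ is decreasing. It is a convolution of log-concave functions
and so is log-concave \cite{Prekopa}. Hence
$-xv''(x)/v'(x)=-\sqrt x\,\beta'(\sqrt x)/(2\beta(\sqrt x))$ is
nondecreasing, and so is $v'(ux)/v'(x)$ as a function of $x$ for each
$u\in(0,1)$. Integrating over $u$ shows that $e(x):=xv'(x)/v(x)$ is
nonincreasing. Then $v(x)/v(ux)=\exp\int_u^1e(rx)\,dr/r$ is
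nonincreasing in $x$ too. The claim follows from
\[
  \kappa(x)=\frac{e(x)}2\int_0^1\sqrt{\frac{v(x)}{v(ux)}}\,du.
\]

Now fix $\alpha>1$ and put $\Lambda(x):=\rho^{-1}(\rho(x)/\alpha)$.
Then $\Lambda(x)\le x$, and $\Lambda(x)\sim x/\alpha$ at zero.
Differentiating $\alpha\rho(\Lambda)=\rho$ twice and using
Eqn.~\ref{eq:rho}, we get
\begin{equation}
  \label{eq:Lambda}
  \alpha v\,(\Lambda')^2=v(\Lambda),\qquad
  \alpha\cL\Lambda=v'(\Lambda)+\left(1-\frac{\sigma^2}4\right)
  \frac{\kappa-\kappa(\Lambda)}{\rho'(\Lambda)}.
\end{equation}
The same calculation gives
$\alpha\rho'(\Lambda)\,v\Lambda''=(\kappa(\Lambda)-\kappa)/2$, so
$v\Lambda''\to0$ at zero. It\^o's formula therefore holds for
$\Lambda(X)$: apply it to $\Lambda(X+\gamma)$ and let
$\gamma\downarrow0$, using $v(x)\le v(x+\gamma)$ and dominated
convergence.

By Eqn.~\ref{eq:Lambda}, the process
$\tilde X_t:=\Lambda(X_{\alpha t})$ solves Eqn.~\ref{eq:sde}, driven
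by $\alpha^{-1/2}B_{\alpha t}$, with an additional drift. Since
$\kappa\le\kappa(\Lambda)$, this drift is nonpositive if
$\sigma^2\le4$. The comparison in Section~\ref{sec:diffusion} then
gives
\[
  \prob{X_{\alpha t}\le\Lambda^{-1}(x)}=\prob{\tilde X_t\le x}
  \ \ge\ \prob{X_t\le x}.
\]
Letting $x\downarrow0$ and using Eqn.~\ref{eq:Phi}, we obtain
$\Phi(\alpha t)\ge\Phi(t)$. If $\sigma^2\ge4$ the inequalities are
reversed.

Finally, each member of the family satisfies (F). For each $\epsilon$,
choose $K$ so large that $K/N\ge1/\epsilon$ and
$\sqrt K\prob{d_K=1}/\nu(1)$ is within $\epsilon$ of one.
Theorem~\ref{thm:main}(b) and Eqn.~\ref{eq:ends} then determine the
behaviour of $\nu(1)$. This completes the proof of the following.

\begin{theorem}
  \label{thm:threshold}
  Assume (H). The function $\Phi$ is nondecreasing if $\sigma^2<4$,
  identically one if $\sigma^2=4$, and nonincreasing if $\sigma^2>4$.
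  As $\lambda\to1$, the constant of Theorem~\ref{thm:fixed} satisfies
  \[
    \nu(1)\ =\ \lim_{K\to\infty}\sqrt K\,\prob{d_K=1}\ \sim\
    \frac{U_1\,\Gamma(2/\sigma^2)}{\sqrt\pi}\,
    (1-\lambda)^{4/\sigma^2-1}.
  \]
\end{theorem}

\section{Two Examples}
\label{sec:examples}

\noindent\emph{Poisson arrivals of packets of length $\ell$:} Let
$A_0$ be $\ell$ times a Poisson variable of mean $\lambda/\ell$. This
represents cross traffic packets that are $\ell$ times as long as the
probes, and (H) holds with $\sigma^2=\ell$. For $\ell=1$, the case
simulated in \cite{Dey}, $\nu(1)\sim U_1(1-\lambda)^3/\sqrt\pi$. For
$\ell=4$, $\prob{d_K=1}\sim U_1K^{-1/2}$ however the load approaches
one. For $\ell=8$, $\nu(1)$ grows like $(1-\lambda)^{-1/2}$.

\medskip\noindent\emph{Geometric arrivals:} Let
$\cP(z)=1/(1+\lambda-\lambda z)$, so that
$\cQ(z)=\epsilon/(1-\lambda z)$. Here $\nu$ can be found at every
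load, which gives a check on the constants. Let $\tau_i$ be the
hitting time of $-i$ by $S$, and let $\zeta:=\E z^{A_{1,\tau_1}}$ for
$0<z<1$. Conditioning on $A_1$ gives $\zeta=\cP(z\zeta)$, which here
reads $(1-\lambda\zeta)(1-z\zeta)=(1-z)\zeta$. By
Eqns.~\ref{eq:reflect} and \ref{eq:D},
\[
  z^{D(m)-1}=z^{A_{1,m}}\Bigl(1-(1-z)\sum_{i\ge1}z^{i-1}
  \mathbf 1\{\tau_{Q_0+i}<m\}\Bigr).
\]
Summing over $m$ and using the strong Markov property,
\[
  \sum_{m\ge1}\E z^{D(m)-1}=\frac{\cP(z)}{1-\cP(z)}
  \left(1-\frac{(1-z)\zeta\cQ(\zeta)}{1-z\zeta}\right)
  =\frac{1-\epsilon}{\lambda(1-z)}=\frac1{1-z}.
\]
So the counting measure is invariant. Wald's identity gives
$\sum_mb(m)=\E\tau_{Q_0}=\lambda/\epsilon^2$, and $\Var Q_0$ has the
same value. By Theorem~\ref{thm:fixed},
\[
  \prob{d_K=s}\sim\frac{1-\lambda}{\sqrt{\pi\lambda K}}
  \qquad\mbox{for every $s\ge1$ and $0<\lambda<1$.}
\]
In heavy traffic $\sigma^2=2$. Starting from $z_0=0$ we have
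$z_i=i/(i+1)$, so $U_1=1$. Theorem~\ref{thm:threshold} gives
$\nu(1)\sim(1-\lambda)/\sqrt\pi$, in agreement with the exact
constant.

\section{Discussion and Conclusion}
\label{sec:discussion}

Theorem~\ref{thm:main} shows when the back-to-back probability can be
computed as if the servers were always busy. This is asymptotically
correct on paths of $o((1-\lambda)^{-2})$ queues. On much longer paths
it gives the wrong power of $K$, unless $\sigma^2=4$. In that case the
ratio of the two answers tends to one in every regime.

Eqn.~\ref{eq:rho} explains the threshold. Up to a linear change of
time, $\rho(X)$ is a squared Bessel process whose dimension varies
with its position, from $4/\sigma^2$ at zero to one at infinity.
Raising the load extends the range of separations in which the first
dimension applies. This makes returns to small separations more likely
when that dimension is below one. For $\sigma^2\le4$, the monotonicity
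of $\Phi$ is analogous to the monotonicity of the normalized heat
kernel that follows from the Li--Yau inequality \cite{LiYau}.

For the estimation method of \cite{Dey}, Theorem~\ref{thm:fixed} says
that the limiting shape of the histogram on a long path of identical
links depends on the traffic only through $\Var Q_0$. In heavy traffic
the lower end of the histogram carries further information, since by
Eqn.~\ref{eq:middle} its cumulative mass grows like $s^{2/\sigma^2}$.

Our results are limits, and we have not obtained error rates for them.
They are proved for one pair of lowest priority probes on identical,
independent links. Identical links are needed, in particular, for the
monotonicity of $d_K$ in $K$, so paths with unequal loads would
require a further argument.

\begin{thebibliography}{99}

\bibitem{Keshav}
S.~Keshav, ``A control-theoretic approach to flow control,'' in
{\em Proceedings of ACM SIGCOMM}, 1991.

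\bibitem{Dovrolis}
C.~Dovrolis, P.~Ramanathan, and D.~Moore, ``What do packet dispersion
techniques measure?,'' in {\em Proceedings of IEEE INFOCOM}, 2001.

\bibitem{Kapoor}
R.~Kapoor, L.-J. Chen, L.~Lao, M.~Gerla, and M.~Y. Sanadidi,
``CapProbe: A simple and accurate capacity estimation technique,'' in
{\em Proceedings of ACM SIGCOMM}, 2004.

\bibitem{Dey}
B.~K. Dey, D.~Manjunath, and S.~Chakraborty, ``Estimating network link
characteristics using packet-pair dispersion: A discrete time queueing
theoretic view,'' arXiv:0911.3528, 2009.

\bibitem{Liu06}
X.~Liu, K.~Ravindran, and D.~Loguinov, ``Towards a generalized
stochastic model of end-to-end packet-pair sampling,'' {\em IEEE
Journal on Selected Areas in Communications}, vol.~24, no.~12, 2006.

\bibitem{Liu08}
X.~Liu, K.~Ravindran, and D.~Loguinov, ``A stochastic foundation of
available bandwidth estimation: Multi-hop analysis,'' {\em IEEE/ACM
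Transactions on Networking}, vol.~16, no.~1, 2008.

\bibitem{Matragi}
W.~Matragi, K.~Sohraby, and C.~Bisdikian, ``Jitter calculus in ATM
networks: Multiple nodes,'' {\em IEEE/ACM Transactions on Networking},
vol.~5, no.~1, 1997.

\bibitem{Venkatachalam}
M.~Venkatachalam, J.~Kaur, and H.~M. Vin, ``End-to-end model for a
flow in the Internet,'' Tech. Rep. TR-01-32, University of Texas at
Austin, 2001.

\bibitem{Pakes}
A.~G. Pakes, ``Further results on the critical Galton--Watson process
with immigration,'' {\em Journal of the Australian Mathematical
Society}, vol.~13, 1972.

\bibitem{Denisov}
D.~Denisov, D.~Korshunov, and V.~Wachtel, ``At the edge of
criticality: Markov chains with asymptotically zero drift,''
arXiv:1612.01592, 2016.

\bibitem{AW87}
J.~Abate and W.~Whitt, ``Transient behavior of regulated Brownian
motion, I: Starting at the origin,'' {\em Advances in Applied
Probability}, vol.~19, 1987.

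\bibitem{AW88}
J.~Abate and W.~Whitt, ``The correlation functions of RBM and M/M/1,''
{\em Stochastic Models}, vol.~4, 1988.

\bibitem{RevuzYor}
D.~Revuz and M.~Yor, {\em Continuous Martingales and Brownian Motion},
3rd ed., Springer, 1999.

\bibitem{EthierKurtz}
S.~N. Ethier and T.~G. Kurtz, {\em Markov Processes: Characterization
and Convergence}, Wiley, 1986.

\bibitem{Feller}
W.~Feller, {\em An Introduction to Probability Theory and Its
Applications}, vol.~II, 2nd ed., Wiley, 1971.

\bibitem{Prekopa}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,''
{\em Acta Scientiarum Mathematicarum (Szeged)}, vol.~34, 1973.

\bibitem{LiYau}
P.~Li and S.-T. Yau, ``On the parabolic kernel of the Schr\"odinger
operator,'' {\em Acta Mathematica}, vol.~156, 1986.

\end{thebibliography}
\end{document}
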